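# Sharp Rates for the Linear Limit of Support Vector Machines with Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi and Lin showed that the support vector machine (SVM) with Gaussian kernel of width $\sigma$ and penalty $\tilde C\sigma^2$ tends to the linear SVM with penalty $\tilde C$, provided that the training set is fixed and the limiting threshold is unique. This paper removes both conditions and determines the rate of convergence. For $l$ examples in the unit ball, with $l\tilde C$ held constant, the distance between the two decision functions is $O(\sigma^{-2})$ for a fixed training set and of order $\sigma^{-1}$ for the worst one. The main result is that for independent examples with bounded densities the rate is $\min\{\sigma^{-4/3},\,l^{1/4}\sigma^{-2}\}$. All three rates are attained in every dimension $n\ge2$.

## 1 Introduction

Let $x_1,\dots,x_l\in R^n$ be training points with labels $y_i\in\{1,-1\}$. For a feature map $\phi$ and a penalty $C>0$, the SVM decision function is $f(x)=w^T\phi(x)+b$, where $(w,b)$ solves

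$$\min_{w,b}\quad \frac12\|w\|^2+C\sum_{i=1}^l\big(1-y_i(w^T\phi(x_i)+b)\big)_+ .\tag{1.1}$$

We reserve the letter $f$ for the Gaussian kernel

$$K(x,x')=\phi(x)^T\phi(x')=\exp\Big(-\frac{\|x-x'\|^2}{2\sigma^2}\Big).\tag{1.2}$$

We write $\tilde f(x)=\tilde w^Tx+\tilde b$ for the linear SVM, which solves (1.1) with $\phi(x)=x$ and penalty $\tilde C=C/\sigma^2$.

Theorem 2 of Keerthi and Lin (2003) says that $f\to\tilde f$ pointwise as $\sigma\to\infty$, if the data and $\tilde C$ are fixed and $\tilde b$ is unique. It supports the common advice that a search over $(C,\sigma^2)$ makes it unnecessary to try the linear SVM. It does not say how far the search must go, or whether the answer depends on $l$.

Our purpose is to answer these questions. Let the data lie in the unit ball, let $\Lambda=l\tilde C$, and let $\Delta$ be the distance between $f$ and $\tilde f$ on that ball, defined in (2.1). We prove the following.

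- The threshold need not be unique. The whole set of Gaussian solutions converges to the whole set of linear solutions.
- For a fixed training set, $\Delta=O(\Lambda\sigma^{-2})$, and this order is attained.
- For $n\ge2$, the largest possible $\Delta$ is $\min\{\Lambda/\sigma,\sqrt\Lambda\}$, up to absolute constants.
- For independent examples with bounded densities and $\tilde C\le l^{-1/2}$, the distance $\Delta$ is, in probability, at most of order
$$\Lambda\min\{\sigma^{-4/3},\ l^{1/4}\sigma^{-2}\}.$$
One fixed pair of class distributions attains both branches of this bound.

Later work on this limit has mainly identified other limiting functions. Lippert and Rifkin (2006) obtained polynomial limits for general convex losses when $C$ grows like other powers of $\sigma$. Barthelmé et al. (2023) developed a corresponding theory for Gaussian process regression. Both keep the sample fixed. Alvarez (2026) gave residuals of order $\sigma^{-2}$ for feature-space distances and kernel PCA. Our lower bounds show that the SVM does not inherit this order uniformly.

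The closest quantitative results are general bounds for kernel perturbations (Cortes, Mohri, and Talwalkar 2010; Köhler and Christmann 2021). For machines without a threshold, Köhler and Christmann bound the change in the solution by a multiple of the square root of the change in the kernel. This corresponds to the rate $\sigma^{-1}$, and the upper bound in our Theorem 2 is an estimate of that known type. To our knowledge the lower bounds and the rate for random data are new.

Section 2 states the results, and Section 3 applies them to model selection. The longer proofs are in the appendix.

## 2 Rates of Convergence

Examples with $y_i=1$ form class 1 and the others form class 2. The class sizes are $l_1$ and $l_2$. Let $B$ be the closed unit ball of $R^n$.

**Assumption 1** *Both classes are nonempty, all $x_i$ lie in $B$, and $\sigma\ge1$.*

Repeated points are allowed. Data in another ball are handled by translating them and then dividing the points and $\sigma$ by the radius.

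Write $\operatorname{osc}g=\max_Bg-\min_Bg$ and define

$$\Delta=\operatorname{osc}(f-\tilde f).\tag{2.1}$$

Since $w$ and $\tilde w$ are unique, $\Delta$ does not depend on the solutions chosen. The thresholds can be non-unique (Burges and Crisp 2000), but the next lemma shows that $\Delta$ controls them too.

**Lemma 1** *The optimal thresholds of each machine form a compact interval. If $b$ and $\tilde b$ have the same relative position in their intervals, for example the midpoint, then $\max_B|f-\tilde f|\le\Delta$. For any choice of thresholds, $\max_B|f-\tilde f|\ge\Delta/2$.*

**Proof.** Put $g=f-b$ and $\tilde g=\tilde f-\tilde b$. As a function of $b$, the sum in (1.1) has slope $-l_1$ far to the left. Its slope rises by one at each of the numbers $y_i-g(x_i)$. So its minimizers form the interval between the $l_1$-th and $(l_1+1)$-th smallest of these numbers.

If $a\le g-\tilde g\le a'$ on $B$, monotonicity of order statistics gives $-a'\le b-\tilde b\le-a$. Hence $|f-\tilde f|\le a'-a$. The last assertion follows from (2.1). $\square$

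**Remark 2.1** Keerthi and Lin also state that $w^T\phi(x)\to\tilde w^Tx$. This holds only up to an additive constant, which appears in their equation (A.10). Their statement about the full decision function is unaffected, and it is the one we improve.

We use signed and scaled dual variables, which belong to

$$\mathcal A=\Big\{\beta\in R^l:\ 0\le y_i\beta_i\le\tilde C,\ \ \sum_i\beta_i=0\Big\}.$$

By the Karush-Kuhn-Tucker conditions, a function is a Gaussian solution exactly when it has the form $f(x)=\sigma^2\sum_i\beta_iK(x_i,x)+b$ with $\beta\in\mathcal A$ and

$$(\beta_i-\gamma)(f(x_i)-y_i)\le0\quad\text{for all } i \text{ and all }\gamma\text{ with }0\le y_i\gamma\le\tilde C.\tag{2.2}$$

The same conditions characterize $\tilde f$, with $\tilde w=\sum_i\tilde\beta_ix_i$. The vector $\tilde\beta$ minimizes

$$D(\beta)=\frac12\Big\|\sum_i\beta_ix_i\Big\|^2-\sum_iy_i\beta_i\quad\text{over }\mathcal A.$$

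To isolate the nonlinear part of $f$, put

$$\rho(t)=\sigma^2\big(e^{-t^2/(2\sigma^2)}-1\big)+\frac{t^2}2,\qquad r(x)=\sum_i\beta_i\rho(\|x-x_i\|),\qquad \eta=\frac{\Lambda}{\sigma^2}.$$

On $[0,2]$ we have $0\le\rho'(t)\le t^3/(2\sigma^2)$, and so $0\le\rho\le2/\sigma^2$. Since $\sum_i\beta_i=0$ and $\|\beta\|_1\le\Lambda$, the function $r$ is $4\eta$-Lipschitz on $B$ and satisfies $|r|\le\eta$ there. Also, $f-r$ is affine with gradient $\sum_i\beta_ix_i$.

Now define

$$\nu=\beta-\tilde\beta,\qquad v=\sum_i\nu_ix_i,\qquad T=\|v\|,\qquad d_i=|\tilde f(x_i)-y_i|.$$

Then $f-\tilde f=h+r$, where $h$ is affine with gradient $v$. Consequently

$$|\Delta-2T|\le2\eta,\qquad T^2=\sum_i\nu_ih(x_i).\tag{2.3}$$

Applying (2.2) to both machines gives $\nu_i(f(x_i)-y_i)\le0$ and $\nu_i(\tilde f(x_i)-y_i)=|\nu_i|d_i$. Subtracting,

$$\nu_ih(x_i)+|\nu_i|d_i\le-\nu_ir(x_i)\quad\text{for every }i.\tag{2.4}$$

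We estimate $T$ in three settings.

**Case 1. A fixed training set**

Let $\theta$ be the minimum of $\|\sum_ig_ix_i\|$ over all $g\in R^l$ such that $\|g\|_1=1$, $\sum_ig_i=0$, and the points $x_i$ with $g_i\ne0$ are affinely independent. Put $\theta=\infty$ if there is no such $g$. By compactness, $\theta>0$. It measures the thinnest simplex spanned by the data.

**Theorem 1** *For all $C$ and $\sigma$,*

$$\Delta\le2(1+1/\theta)\,\Lambda/\sigma^2 .$$

*If $n=1$, then also $\Delta\le10\Lambda/\sigma^2$. For every $n\ge1$ and $l\ge4$ there is a training set with $\Delta\ge\frac1{32}\min\{1,\Lambda/\sigma^2\}$ for all $C$ and $\sigma$.*

**Case 2. The worst training set**

**Theorem 2** *For all $n\ge2$, $l\ge4$, $C$ and $\sigma$, the supremum of $\Delta$ over training sets of size $l$ satisfies*

$$\frac1{50}\min\Big\{\frac\Lambda\sigma,\sqrt\Lambda\Big\}\le\sup\Delta\le4\min\Big\{\frac\Lambda\sigma,\sqrt\Lambda\Big\}.$$

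Both theorems are proved in Appendix A.2. They give exact conditions for the linear limit as $\sigma\to\infty$. It holds for every fixed training set if and only if $C=o(\sigma^4)$. For $n\ge2$, it holds uniformly over training sets of size $l\ge4$ if and only if $lC=o(\sigma^3)$.

**Case 3. A random training set**

The constant in Theorem 1 deteriorates as points are added, while the extremal sets in Theorem 2 are tailored to $\sigma$. To describe sampled data we use a bounded density model, as in smoothed analysis (Spielman and Teng 2004; Beier and Vöcking 2006).

**Assumption 2** *The labels are fixed and $l_1,l_2\ge l/L$. The points $x_i$ are independent, and each has a density on $B$ bounded by $L$.*

The densities may differ from point to point and need not be continuous. Our main result is the following.

**Theorem 3**

1. *For every $n$, $L$ and $p\in(0,1)$ there is a constant $c$ such that, under Assumption 2, for all $l$, all $\sigma$ and all $\tilde C\le1/24$,*
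$$P\Big(\Delta\le c\,\Lambda\min\big\{\sigma^{-4/3},\ (l^{1/4}+\sqrt\Lambda)\,\sigma^{-2}\big\}\Big)\ge1-p.\tag{2.5}$$

2. *For every $n\ge2$ there are distributions $P_1,P_2$, each uniform on a ball in $B$, and constants $c',l_0,\sigma_0>0$ with the following property. Draw $2m$ examples of class 1 from $P_1$ and $m$ examples of class 2 from $P_2$, independently. If $l=3m\ge l_0$ and $\sigma\ge\sigma_0$, then for every $\tilde C>0$,*
$$P\Big(\Delta\ge c'\min\big\{1,\ \Lambda\sigma^{-4/3},\ \Lambda\, l^{1/4}\sigma^{-2}\big\}\Big)\ge c'.\tag{2.6}$$

The proof occupies Appendices A.3 to A.5. If $\tilde C\le l^{-1/2}$, then $\sqrt\Lambda\le l^{1/4}$. *In this range the two bounds have the same order in $l$, $\tilde C$ and $\sigma$ jointly, as long as that order is at most one.* For larger $\tilde C$ we have not determined the exact order.

The exponents have an informal explanation. Suppose that the linear SVM is about to change from a constant to a nonconstant function. A remainder of size $\eta$ bends the margin surface of a function of slope $T$ by $\delta=\eta/T$. This moves a fraction $\delta$ of the dual weight through a distance $\delta$, which produces a slope $\Lambda\delta^2$. Solving $T=\Lambda\delta^2$ gives $T=\Lambda\sigma^{-4/3}$. Sampling noise keeps $\delta^2$ from falling below $l^{-1/2}$, which limits $T$ to $\eta\,l^{1/4}$.

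**Remark 2.2** Away from this transition the rate $\sigma^{-2}$ holds uniformly in $l$, for fixed $\Lambda$. Lemma 5 gives an explicit bound on the event that $\|\tilde w\|$ is not small.

## 3 Consequences for Model Selection

The distance $\Delta$ also controls predictions. Suppose that $l_1>l_2$, that the thresholds are matched as in Lemma 1, and that a test point has a density on $B$ bounded by $L$. Let $A$ be $L$ times the volume of the unit ball of $R^{n-1}$. A slab of half-width $\delta$ then has probability at most $2A\delta$. In particular, $2A\ge1$.

*The two classifiers disagree on the test point with probability at most $8A\Delta$.* Indeed, they can disagree only where $|\tilde f|\le\Delta$. If $\|\tilde w\|\ge1/4$, this set is a slab of half-width at most $4\Delta$. Suppose instead that $\|\tilde w\|<1/4$. Since $l_1>l_2$, some example of class 1 has $\tilde\beta_i<\tilde C$, and hence $\tilde f(x_i)\ge1$. Thus $\tilde f>1/2$ on $B$. There is then no disagreement unless $\Delta>1/2$, in which case the bound is trivial.

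Fix $\Lambda$ and a small tolerance $\epsilon$, and let $n\ge2$ and $l$ be large. Table 3.1 shows how far a search must go along the line $C=\tilde C\sigma^2$ to guarantee $\Delta\le\epsilon$.

| Training set | Order of $\sigma^2$ needed |
|---|---|
| Fixed, with a constant depending on the data | $\epsilon^{-1}$ |
| Random, with high probability under Assumption 2 | $\min\{\epsilon^{-3/2},\ l^{1/4}\epsilon^{-1}\}$ |
| Arbitrary | $\epsilon^{-2}$ |

Table 3.1: Widths at which the Gaussian SVM reproduces the linear SVM.

The same distinction appears when $\Lambda$ grows. Take $\tilde C=l^{-1/2}$ and let $l\to\infty$. The nonlinear part $r$ is negligible once $\sigma\gg l^{1/4}$, but $f$ may still be close to a different affine function from $\tilde f$. To guarantee $\Delta\to0$ in probability under Assumption 2, the exact requirement on $\sigma\to\infty$ is $\sigma\gg l^{3/8}$. For arbitrary data it is $\sigma\gg l^{1/2}$.

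## A Appendix

### A.1 Two preliminary lemmas

The first lemma splits $\nu$ into pieces supported on simplices. Such decompositions are a classical tool of sensitivity analysis (Cook et al. 1986).

**Lemma 2** *If $T>0$, there are finitely many vectors $g^j\in R^l$ and numbers $t_j>0$ with $\sum_jt_j=1$ such that:*

1. *each $g^j_i$ is zero or has the sign of $\nu_i$, and $\sum_j|g^j_i|\le|\nu_i|$;*
2. *$\sum_ig^j_i=0$, $\sum_ig^j_ix_i=t_jv$, and the points $x_i$ with $g_i^j\ne0$ are affinely independent;*
3. *for every $j$,*
$$t_jT^2+\sum_i|g^j_i|d_i\le-\sum_ig^j_ir(x_i)\le\eta\|g^j\|_1.\tag{A.1}$$

**Proof.** The vector $\nu$ lies in the subspace of all $g$ for which $\sum_ig_i=0$ and $\sum_ig_ix_i$ is a multiple of $v$. Every vector of a subspace is a sum of vectors of minimal nonempty support in that subspace whose nonzero entries agree with it in sign (Rockafellar 1969). Write $\nu=\sum_jg^j$ in this way, and define $t_j$ by $\sum_ig_i^jx_i=t_jv$. Then $\sum_jt_j=1$. Discard the terms with $t_j\le0$, and multiply the others by a common factor in $(0,1]$ to restore this sum. This gives item 1.

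An affine dependence on the support of $g^j$ would belong to the subspace. By minimality it would be a multiple of $g^j$, which is impossible because $t_j>0$. This gives item 2.

For item 3, multiply (2.4) by $g_i^j/\nu_i$ and sum over the support of $g^j$. $\square$

For $l_1\ge l_2$, define

$$S=\sum_{y_i=-1}x_i,\qquad Z=\Big\{\sum_{y_i=1}a_ix_i:\ 0\le a_i\le1,\ \sum_{y_i=1}a_i=l_2\Big\}.$$

Up to scale, $Z$ is a reduced convex hull (Crisp and Burges 2000). The next lemma is a form of the degeneracy criterion of Rifkin, Pontil, and Verri (1999).

**Lemma 3** *Let $l_1\ge l_2$. If either machine has a decision function with oscillation less than 2, all its dual variables in class 2 equal $-\tilde C$. If $\|\tilde w\|<1$, then $\|\tilde w\|=\tilde C\operatorname{dist}(S,Z)$. If $S\in Z$, then $\tilde w=0$.*

**Proof.** Suppose a dual variable in class 2 exceeds $-\tilde C$. The variables sum to zero, so one in class 1 is below $\tilde C$. By (2.2), the decision function is at most $-1$ at the first point and at least $1$ at the second. This proves the first claim.

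On the face of $\mathcal A$ where all class 2 variables equal $-\tilde C$, the linear term of $D$ is constant and $\sum_i\beta_ix_i$ ranges over $\tilde C(Z-S)$. This proves the second claim. If $S\in Z$, a point of this face with $\sum_i\beta_ix_i=0$ satisfies (2.2) with $\tilde f\equiv1$. $\square$

### A.2 Proofs of Theorems 1 and 2

*Upper bounds.* We may assume $T>0$. In Lemma 2 we have $t_jT\ge\theta\|g^j\|_1$, so (A.1) gives $T\le\eta/\theta$. If $n=1$, each $g^j$ has two nonzero entries, which are opposite. The Lipschitz bound on $r$ then gives $t_jT^2\le4\eta\,t_jT$, so $T\le4\eta$. With (2.3), this proves the upper bounds of Theorem 1.

Summing (2.4) gives $T^2\le\eta\|\nu\|_1\le\eta\Lambda$. Hence $\Delta\le2\Lambda/\sigma+2\Lambda/\sigma^2\le4\Lambda/\sigma$.

Next put $\psi=\sigma\phi$ and $W=\sum_i\beta_i\psi(x_i)$, so that $f=W^T\psi+b$. Since $y_if(x_i)\le1$ whenever $\beta_i\ne0$, we have $\|W\|^2=\sum_i\beta_if(x_i)\le\Lambda$. The map $\psi$ is 1-Lipschitz, so $\operatorname{osc}f\le2\sqrt\Lambda$. The same argument applies to $\tilde f$, and so $\Delta\le4\sqrt\Lambda$.

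*A construction for the lower bounds.* Let $m=\lfloor l/4\rfloor$ and $\lambda=m\tilde C$, so that $\Lambda/7\le\lambda\le\Lambda/4$. Let $e_1,\dots,e_n$ be the standard basis, and let $0<s\le1$. Class 2 consists of $m$ copies of the origin. Class 1 occupies $\pm se_1$ and at most one further location, with at least $m$ copies at each. Then $S=0\in Z$, so $\tilde w=0$ and $\Delta=\operatorname{osc}f$.

Suppose $V\neq0$ is a convex combination of the vectors $\psi(x)-\psi(0)$ over the class 1 locations $x$, and that

$$V^T(\psi(x)-\psi(0))=\|V\|^2\quad\text{at each such }x.\tag{A.2}$$

Take $W=\mu V$ with $\mu=\min\{\lambda,2/\|V\|^2\}$, spreading the coefficients equally among copies. Choose $b$ so that $f=1$ on class 1. Then $f(0)=1-\mu\|V\|^2\ge-1$, with equality unless $\mu=\lambda$. Thus (2.2) holds and $f$ is optimal.

Put $k=e^{-s^2/(2\sigma^2)}$ and $a=1-k$, so that $s^2/(3\sigma^2)\le a\le s^2/(2\sigma^2)$. The vector $V_1=\frac12(\psi(se_1)+\psi(-se_1))-\psi(0)$ satisfies

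$$\|V_1\|^2=\tfrac12\sigma^2(3-4k+k^4)=\gamma\sigma^2a^2,\qquad\gamma=\tfrac12(k^2+2k+3)\ge2.$$

*Lower bound of Theorem 1.* Take $s=1$ and no further location. By symmetry, $V=V_1$ satisfies (A.2). Therefore

$$\Delta\ge\mu\|V_1\|^2\ge\min\{2\Lambda/(63\sigma^2),\,2\}.$$

*Lower bound of Theorem 2.* Take $s^4=\min\{1,\sigma^2/\Lambda\}$. Add the location $\delta e_2$, where $\delta>0$ solves $1-e^{-\delta^2/(2\sigma^2)}=a^2$. Then $\sqrt2\sigma a\le\delta\le s$. For $V_2=\psi(\delta e_2)-\psi(0)$ we have $\|V_2\|^2=2\sigma^2a^2$ and $V_1^TV_2=\sigma^2a^3$. The point of least norm on the line through $V_1$ and $V_2$ is therefore

$$V=(1-t)V_1+tV_2,\qquad t=\frac{\gamma-a}{\gamma+2-2a}\in[1/2,1).$$

By minimality and symmetry, $V$ satisfies (A.2). Also $\lambda\|V\|^2\le\lambda\|V_2\|^2\le1/8$, so $\mu=\lambda$. Hence

$$\Delta\ge f(e_2)-f(-e_2)=2\lambda t\sigma^2e^{-(1+\delta^2)/(2\sigma^2)}\sinh\frac{\delta}{\sigma^2}\ge\frac{\lambda\delta}{e}\ge\frac{\sqrt2}{21e}\,\frac{\Lambda s^2}{\sigma}.$$

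Finally, $\Lambda s^2/\sigma=\min\{\Lambda/\sigma,\sqrt\Lambda\}$ and $\sqrt2/(21e)>1/50$. $\square$

### A.3 A second moment bound

We show that $T$ can be large only if the linear dual problem is nearly flat in some of its variables, and that such flatness is unlikely. For $0\le s\le\tilde C$, let

$$D_i(s)=\min\{D(\beta):\ \beta\in\mathcal A,\ y_i\beta_i=s\}.$$

This function is finite and convex, and it is minimized at $|\tilde\beta_i|$. Put $\kappa=2(n+1)\eta$. Let $M_i$ be the Lebesgue measure of the set of $s\in(0,\tilde C)$ at which $D_i'(s)$ exists and $|D_i'(s)|\le\kappa$.

**Lemma 4** *For every training set, $T^2\le\kappa\sum_iM_i$.*

**Proof.** Assume $T>0$. Assign each $g^j$ of Lemma 2 to an index $i$ at which $|g^j_i|$ is largest. Fix an index $i$ that receives at least one vector. Let $G$ be the sum of the vectors it receives, let $\tau_i\le1$ be the sum of their $t_j$, and put $a=|G_i|>0$.

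Each $g^j$ has at most $n+1$ nonzero entries, and there is no cancellation in $G$. So $\|G\|_1\le(n+1)a$, and (A.1) gives

$$\tau_iT^2+\sum_k|G_k|d_k\le\kappa a/2.\tag{A.3}$$

Each $G_k$ lies between $0$ and $\nu_k$, and $\sum_kG_k=0$. Hence $\tilde\beta+G\in\mathcal A$, and

$$D(\tilde\beta+G)-D(\tilde\beta)=\sum_kG_k(\tilde f(x_k)-y_k)+\tfrac12\tau_i^2T^2=\sum_k|G_k|d_k+\tfrac12\tau_i^2T^2\le\kappa a/2.$$

Thus $D_i$ rises by at most $\kappa a/2$ over an interval of length $a$ that starts at a minimizer. By convexity, $|D_i'|\le\kappa$ almost everywhere on the half of this interval next to the minimizer. So $M_i\ge a/2$, and (A.3) gives $\tau_iT^2\le\kappa M_i$. Now sum over $i$. $\square$

The next proof uses a leave-one-out stability argument in the manner of Bousquet and Elisseeff (2002). The constant $A$ is the one defined in Section 3.

**Lemma 5** *Under Assumption 2, for every $R\ge12\tilde C$,*

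$$E\big[T^2\,\mathbf 1\{\|\tilde w\|\ge R\}\big]\le16(n+1)^2A\,\frac{\Lambda\eta^2}{R}.$$

**Proof.** Fix $i$ and condition on all other points. For $s\in[0,\tilde C]$, $x\in B$, $u\in R^n$ and real $b$, define

$$\Phi_{s,x}(u,b)=\frac12\|u\|^2+\tilde C\sum_{k\ne i}\big(1-y_k(u^Tx_k+b)\big)_++s\big(1-y_i(u^Tx+b)\big).$$

Quadratic programming duality gives $D_i(s)=-\min\Phi_{s,x_i}$.

Let $q(u)$ be the $l_1$-th smallest of the numbers $y_k-u^Tx_k$, $k\ne i$. The function $q$ is 1-Lipschitz. The slope of $\Phi_{s,x}$ in $b$ starts at $-\tilde C(l_1-1)-s$ if $y_i=1$, and at $-\tilde Cl_1+s$ if $y_i=-1$. It rises by $\tilde C$ at each of these numbers. So $b=q(u)$ is optimal for every $s$ and $x$.

The function $u\mapsto\Phi_{s,x}(u,q(u))=\min_b\Phi_{s,x}(u,b)$ is 1-strongly convex. Let $u(s,x)$ be its minimizer, and put

$$F(s,x)=u(s,x)^Tx+q(u(s,x)).$$

The optimality conditions give $\tilde w=u(|\tilde\beta_i|,x_i)$. Since $D_i$ is a maximum of affine functions of $s$, we also have $D_i'(s)=y_iF(s,x_i)-1$ wherever the derivative exists.

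If two 1-strongly convex functions differ by an $a$-Lipschitz function, their minimizers are at most $a$ apart. The part of $\Phi_{s,x}(u,q(u))$ that depends on $(s,x)$ is $s-sy_i(u^Tx+q(u))$. Writing $u_0=u(0,x)$, which does not depend on $x$, we obtain

$$\|u(s,x)-u_0\|\le2\tilde C,\qquad\|u(s,x)-u(s,x')\|\le\tilde C\|x-x'\|.\tag{A.4}$$

In particular, $\|\tilde w\|\ge R$ implies $\|u_0\|\ge R-2\tilde C$. The latter event does not involve $x_i$. Suppose that it holds. For $x$ and $x'=x+t\,u_0/\|u_0\|$ in $B$ with $t>0$, (A.4) gives

$$\begin{aligned}F(s,x')-F(s,x)&\ge u(s,x)^T(x'-x)-2\|u(s,x')-u(s,x)\|\\&\ge t(\|u_0\|-4\tilde C)\ge tR/2.\end{aligned}$$

So each line parallel to $u_0$ meets $\{x\in B:|F(s,x)-y_i|\le\kappa\}$ in a set of length at most $4\kappa/R$. For each $s$, the conditional probability that $x_i$ lies in this set is therefore at most $4A\kappa/R$. Integrating over $s$,

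$$E\big[M_i\mathbf 1\{\|\tilde w\|\ge R\}\big]\le4A\tilde C\kappa/R.$$

Lemma 4 completes the proof. $\square$

### A.4 Proof of Theorem 3, part 1

Here $\lesssim$ hides constants that depend only on $n$, $L$ and $p$. We may assume $l_1\ge l_2$. We use two known facts about independent random vectors $X_1,\dots,X_m$ in $R^n$.

- For a class of sets $H$ of VC dimension $d$, the expectation of $\sup_H|\sum_i(\mathbf 1_H(X_i)-P(X_i\in H))|$ is at most an absolute constant times $\sqrt{dm}$. See Vershynin (2018, Section 8.3). The proof, by symmetrization and chaining, needs only independence.
- If each $X_i$ has density at most $L$, their sum has density at most $L(e/m)^{n/2}$ (Bobkov and Chistyakov 2014, Theorem 1).

*Step 1. Two likely events.* Let $N(\delta)$ be the largest number of training points in a slab of half-width $\delta$. By the first fact and Markov's inequality, with probability at least $1-p/3$,

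$$N(\delta)\lesssim l\delta+\sqrt l\quad\text{for all }\delta>0.\tag{A.5}$$

We claim that for some $t=t(n,L,p)>0$, with probability at least $1-p/3$,

$$\operatorname{dist}(S,\partial Z)>t\sqrt l.\tag{A.6}$$

Condition on class 1, which fixes $Z$. By Chebyshev's inequality, $S$ lies in the ball of radius $a\sqrt{l_2}$ about its mean with probability at least $1-a^{-2}$.

The level sets of the signed distance to $\partial Z$ are boundaries of convex sets. The area of each within this ball is at most that of the bounding sphere. By the coarea formula, the points of the ball within distance $t\sqrt l$ of $\partial Z$ have volume $\lesssim t\sqrt l\,(a\sqrt{l_2})^{n-1}$. By the second fact and $l_2\ge l/L$, (A.6) fails with probability at most $a^{-2}+O(ta^{n-1})$. Choosing $a$ large and then $t$ small proves the claim.

*Step 2. Small samples.* Suppose $l<(12/t)^2$. If $\theta<\delta$, consider a largest entry of a minimizing $g$ in the definition of $\theta$. The corresponding point lies within $(n+1)\delta$ of the affine hull of at most $n$ other points. A union bound gives $P(\theta<\delta)\le l\,2^l\cdot2A(n+1)\delta$. So $1/\theta\lesssim1$ with probability at least $1-p$, and Theorem 1 gives (2.5).

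From now on let $l\ge(12/t)^2$, and put $R=\min\{1/2,\ t\tilde C\sqrt l\}$. Then $R\ge12\tilde C$ and $\Lambda/R\lesssim\Lambda+\sqrt l$. By Lemma 5 and Markov's inequality, with probability at least $1-p/3$,

$$\|\tilde w\|\ge R\quad\text{implies}\quad T\lesssim(l^{1/4}+\sqrt\Lambda)\,\eta.\tag{A.7}$$

Assume (A.5), (A.6), (A.7) and $T>0$.

*Step 3. The case $\|\tilde w\|<R$.* Lemma 3 gives $\operatorname{dist}(S,Z)<t\sqrt l$. By (A.6), $Z$ then contains the ball of radius $t\sqrt l$ about $S$. Hence $\tilde w=0$ and $v=\sum_i\beta_ix_i$. Moreover, there is $\beta^*\in\mathcal A$, equal to $-\tilde C$ on class 2, with

$$\sum_i\beta_i^*x_i=-t\tilde C\sqrt l\;v/T.$$

Put $\nu^*=\beta-\beta^*$ and $h^*=f-1-r$. The function $h^*$ is affine with gradient $v$. By (2.2), $\nu_i^*(f(x_i)-y_i)\le0$. Since $\nu_i^*\ge0$ on class 2, it follows that $\nu^*_i(h^*(x_i)+r(x_i))\le0$ for every $i$.

Therefore $\nu_i^*h^*(x_i)$ can be positive only if $|h^*(x_i)|\le\eta$, and then it is at most $\tilde C\eta$. This gives

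$$T^2+t\tilde C\sqrt l\,T=\sum_i\nu_i^*h^*(x_i)\le\tilde C\eta\,N(\eta/T).$$

With $\delta=\eta/T$, (A.5) yields $1\lesssim\sqrt l\,\delta^2+\delta$. Hence $\delta\gtrsim l^{-1/4}$, that is, $T\lesssim l^{1/4}\eta$. Together with (A.7), this shows that in both cases

$$T\lesssim\Lambda\,(l^{1/4}+\sqrt\Lambda)\,\sigma^{-2}.\tag{A.8}$$

*Step 4. The bound $\Lambda\sigma^{-4/3}$.* If $\sigma\ge l^{3/4}$, then $l^{1/4}+\sqrt\Lambda\le2\sqrt l\le2\sigma^{2/3}$, so (A.8) gives $T\lesssim\Lambda\sigma^{-4/3}$.

Now let $\sigma<l^{3/4}$. By (2.4), $\nu_ih(x_i)$ can be positive only if $|h(x_i)|\le\eta$. So (2.3) and (A.5) give

$$T^2\le\tilde C\eta\,N(\eta/T)\lesssim\Lambda\eta^2/T+\Lambda\eta\,l^{-1/2}.$$

It follows that $T\lesssim\Lambda\sigma^{-4/3}+\Lambda\sigma^{-1}l^{-1/4}\le2\Lambda\sigma^{-4/3}$.

Finally, $\Delta\le2T+2\eta$, which gives (2.5). $\square$

### A.5 Proof of Theorem 3, part 2

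Here all constants depend only on $n$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\min\{m,\sigma\}\to\infty$.

Let $P_1$ be uniform on $B$, and let $P_0$ be uniform on the half-ball $\{x\in B:e_n^Tx<0\}$. The mean of $P_0$ is $-\zeta e_n$, where $0<\zeta\le(n+2)^{-1/2}\le1/2$. Let $P_2$ be uniform on the ball of radius $1/4$ about $-\zeta e_n$.

For examples of class 1, put $\xi_i=e_n^Tx_i$ and $\chi_i=\mathbf 1\{\xi_i<0\}$. We write $\sum'$ for a sum over class 1.

*Step 1. An event of positive probability.* Consider three conditions.

(a) For every half-space or axis-parallel box $H$, $\big|\frac1m\sum'\mathbf 1_H(x_i)-2P_1(H)\big|\le c_0/\sqrt m$.

(b) $\big\|S/m+\big(\zeta-(2c_0+1)/\sqrt m\big)e_n\big\|\le1/\sqrt m$.

(c) For every monomial $\pi$ of degree at most four, $\frac1m\sum'\chi_i\pi(x_i)$ is within $m^{-1/4}$ of $\int\pi\,dP_0$, and $\frac1m\sum_{y_i=-1}\pi(x_i)$ is within $m^{-1/4}$ of $\int\pi\,dP_2$.

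By the VC bound, we can fix $c_0$ so that (a) has probability at least $1/2$. Condition (b) is independent of (a), and its probability has a positive limit by the central limit theorem. The probability of (c) tends to one by Chebyshev's inequality. So for large $m$, all three hold with probability bounded away from zero. Assume that they do.

The support function of $Z/m$ at a unit vector $u$ is

$$\min_{|t|\le1}\Big\{t+\frac1m{\sum}'(u^Tx_i-t)_+\Big\}.$$

By (a), the expression in braces is within $2c_0/\sqrt m$ of $t+2\int(u^Tx-t)_+\,dP_1$. The latter has minimum $\zeta$, at $t=0$. So $Z/m$ contains the ball of radius $\zeta-2c_0/\sqrt m$ about the origin. By (b), $S\in Z$, and hence $\tilde w=0$ and $\Delta=\operatorname{osc}f$.

If $\Delta\ge2$ there is nothing to prove. Otherwise Lemma 3 gives $\beta_i=-\tilde C$ on class 2. Write $\beta_i=\tilde Ca_i$ on class 1, and put

$$\tau=\frac{T}{m\tilde C}=\frac1m\Big\|{\sum}'a_ix_i-S\Big\|,\qquad\omega=\min\{\sigma^{-4/3},\ l^{1/4}\sigma^{-2}\}.$$

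It suffices to prove $\tau\gtrsim\omega$, because (2.3) gives $\Delta\ge2\Lambda(\tau/3-\sigma^{-2})$, and $\sigma^{-2}/\omega=o(1)$. We may therefore assume $\tau\le\sigma^{-4/3}$.

*Step 2. The dual weights are close to the indicator of the half-ball.* Since $0\le a_i\le1$, we have $|a_i-\chi_i||\xi_i|=a_i\xi_i+(-\xi_i)_+$. By (a) and (b),

$$\frac1m{\sum}'|a_i-\chi_i|\,|\xi_i|\le\tau+\frac{e_n^TS}{m}+\zeta+\frac{2c_0}{\sqrt m}\le\tau+\frac{4c_0+2}{\sqrt m}.\tag{A.9}$$

Call the right side $\gamma$, and note that $\gamma=o(1)$. Split the points according to whether $|\xi_i|\le\sqrt\gamma$. Applying (a) to one group and (A.9) to the other gives

$$\frac1m{\sum}'|a_i-\chi_i|=o(1).\tag{A.10}$$

*Step 3. The nonlinear part of $f$.* On $[0,2]$ we have $\sigma^2\rho(t)=t^4/8+O(\sigma^{-2})$. By (c) and (A.10), uniformly on $B$,

$$\frac{\sigma^2r(x)}{m\tilde C}=Q(x)+o(1),\qquad Q(x)=\frac18\int\|x-z\|^4\,d(P_0-P_2)(z).$$

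Since $P_0$ and $P_2$ have the same mass and mean, $Q$ has degree at most two. Its quadratic part is $\frac12x^T\Sigma x+\frac14\|x\|^2\operatorname{tr}\Sigma$, where $\Sigma=\int zz^T\,d(P_0-P_2)$. Because $n\ge2$,

$$\Sigma_{11}=\frac{15}{16(n+2)}>0,\qquad\operatorname{tr}\Sigma=\frac{15n}{16(n+2)}-\zeta^2>0.$$

So the square of the first coordinate has a fixed positive coefficient in $Q$. We conclude that

$$\frac{\sigma^2(f(x)-1)}{m\tilde C}=U(x)+o(1),\tag{A.11}$$

where $U-Q$ is an affine function whose gradient has norm $\sigma^2\tau$.

*Step 4. A box on which the dual weights are constant.* Let $\Gamma=[-n^{-1/2},n^{-1/2}]^{n-1}$. All norms on polynomials of degree at most two on $\Gamma$ are equivalent. By Step 3, the maximum of $|U|$ on $\Gamma\times\{0\}$ is therefore at least some constant $c_1>0$. For the same reason, the Lipschitz constant of $U$ on this set is at most a constant times that maximum. Hence $|U|\ge c_1/2$ on $\Gamma'\times\{0\}$ for some subcube $\Gamma'\subset\Gamma$ of constant side length.

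The derivative of $U$ in the direction $e_n$ is $\lesssim1+\sigma^2\tau$ in absolute value on $B$. So, for a small constant $c_2$, we have $|U|\ge c_1/4$ on the box

$$\Gamma'\times[-\delta,\delta]\subset B,\qquad\delta=\frac{c_2}{1+\sigma^2\tau}.$$

By (A.11), $f-1$ has a constant nonzero sign on this box once $m$ and $\sigma$ are large. By (2.2), the weights $a_i$ of the points in the box are all 0 or all 1. Thus $|a_i-\chi_i|=1$ throughout one of the boxes $\Gamma'\times[\delta/2,\delta]$ and $\Gamma'\times[-\delta,-\delta/2]$.

Counting the points of that box with (a), we see that the left side of (A.9) is at least $\frac\delta2(c_3\delta-c_0/\sqrt m)$ for a constant $c_3>0$. Hence $\delta^2\lesssim\tau+m^{-1/2}$, that is,

$$1\lesssim(1+\sigma^2\tau)^2(\tau+m^{-1/2}).$$

The last factor is $o(1)$, so $\sigma^2\tau\ge1$ for large $m$ and $\sigma$. It follows that $1\lesssim\sigma^4\tau^3+\sigma^4\tau^2m^{-1/2}$. One of these two terms is bounded below by a constant, so $\tau\gtrsim\omega$. This proves (2.6). $\square$
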